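# ON THE HESSIAN ERRORS TOLERATED BY A QUASI-NEWTON METHOD FOR THE KUHN-TUCKER EQUATIONS WHEN STRICT COMPLEMENTARITY FAILS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Polak and Tits [13] showed that a constrained optimization problem can be solved locally by discarding the Kuhn-Tucker inequalities and applying a quasi-Newton method to the remaining equations. Their method is insensitive to errors in the Hessian of the Lagrangian. Uniformly small errors give linear convergence, and a condition of Dennis-Moré type [4] makes the convergence superlinear. Both statements assume strict complementarity. We ask which errors the method can tolerate without this assumption.

The relevant earlier work is of two kinds. The first concerns methods which retain the inequalities. Successive quadratic programming does not need strict complementarity [1], while interior point methods based on the Newton direction slow down to a linear rate without it [11].

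The second concerns Newton's method at singular roots, which is our situation. Reddien [14] and Griewank [7] established convergence with ratio 1/2 from cones and from starlike domains. Oberlin and Wright [12] extended this to strongly semismooth Jacobians and applied it to complementarity problems. Closest to our work is the perturbed Newton method of Izmailov, Kurennoy and Solodov [8], developed further in [5,6]. There every row of the Jacobian may be perturbed, but the error must be at most of the order of the distance to the root, so that it decays geometrically. The results on Broyden's method in [3,10] require a one dimensional null space and an initial error of that order.

In what follows only the Hessian is approximated. We assume linearly independent active gradients and the strong second order condition, and we start near the solution, in a narrow cone about a generic direction. When the second derivatives are Lipschitz continuous, the answer has three parts.

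(a) Small errors with a small *sum of squares* give convergence with ratio 1/2. It suffices to bound the sum of squares of the Dennis-Moré ratios, or of the increments of the errors. Given a good initial matrix, this covers a frozen Hessian, the PSB update and, for a positive definite Hessian, the BFGS and DFP updates.

(b) The active constraints with zero multipliers determine a positive definite matrix $M$. If $M$ or $M^{-1}$ is entrywise positive after a change of signs, then there is a corresponding cone of directions in which all uniformly small errors are tolerated.

(c) If $M$ and $M^{-1}$ have no zero entries, there is no other exception. For every other generic direction, and any tolerances with $\varepsilon_{i+1}/\varepsilon_i\to1$ and $\sum\varepsilon_i^2=\infty$, suitably chosen errors of norm less than $\varepsilon_i$ throw the iterates arbitrarily far away.

Thus Hessian errors which tend to zero need not even keep the iterates near the solution. The same threshold appears for the exact Newton method. Convergence from cones survives a modulus of continuity $|\log s|^{-\alpha}$ of the Hessians when $\alpha>1/2$, and can fail when $\alpha=1/2$.

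## 2. Local Convergence

Consider the problem

$$\min\{f(x)\mid g(x)\le0,\ h(x)=0\},\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^\ell$ of class $C^2$. Write $z=(x,\mu,\lambda)$ and $L(z)=f(x)+\langle\mu,g(x)\rangle+\langle\lambda,h(x)\rangle$. The method of [13] is applied to the equations $\nabla_xL=0$, $h=0$, $\mu^jg^j=0$. It sets $z_{i+1}=z_i+\Delta z_i$, where

$$\nabla_xL(z_i)+G_i\Delta x_i+g'(x_i)^T\Delta\mu_i+h'(x_i)^T\Delta\lambda_i=0,\tag{2a}$$

$$h(x_i)+h'(x_i)\Delta x_i=0,\tag{2b}$$

$$\mu_i^jg^j(x_i)+\mu_i^j\langle\nabla g^j(x_i),\Delta x_i\rangle+\Delta\mu_i^jg^j(x_i)=0,\quad j=1,\dots,m.\tag{2c}$$

Here $G_i=\nabla^2_{xx}L(z_i)+E_i$, and the error $E_i$ is symmetric. When $g^j(x_i)\ne0$, (2c) holds if and only if, for some $\eta^j$,

$$\mu^j_{i+1}=\tfrac12(1+\eta^j)\mu_i^j,\qquad g^j(x_i)+\langle\nabla g^j(x_i),\Delta x_i\rangle=\tfrac12(1-\eta^j)g^j(x_i).\tag{3}$$

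The product of the two factors is $\frac14(1-(\eta^j)^2)$, which explains why sums of squares appear.

Let $z^*$ be a Kuhn-Tucker triplet with active set $J^*$. Let $H=\nabla^2_{xx}L(z^*)$ and $W=\{j\in J^*\mid\mu^{*j}=0\}$. The following is assumed throughout.

**Assumption 1:**

(i) The vectors $\nabla g^j(x^*)$, $j\in J^*$, and $\nabla h^k(x^*)$ are linearly independent.

(ii) $H$ is positive definite on $Y=\{y\mid h'(x^*)y=0,\ \langle\nabla g^j(x^*),y\rangle=0\ \forall j\in J^*\setminus W\}$.

(iii) $d=|W|\ge1$. □

Let $R(z)=0$ denote the Kuhn-Tucker equations other than $\mu^jg^j=0$, $j\in W$. Let $A=R'(z^*)$ and $N=\ker A$. For $w=(w_x,w_\mu,w_\lambda)$ define

$$a(w)=(w_\mu^j)_{j\in W},\qquad b(w)=(-\langle\nabla g^j(x^*),w_x\rangle)_{j\in W},\qquad q(w)=a(w)\circ b(w).$$

The product $\circ$, and quotients, square roots and inequalities of vectors, are componentwise.

**Lemma 1:**

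(i) The map $w\mapsto(Aw,a(w))$ is invertible.

(ii) There is a symmetric positive definite $M$ such that $b(w)=Ma(w)$ on $N$.

(iii) The matrix $\Lambda(a,b)=\operatorname{diag}(b)+\operatorname{diag}(a)M$ is nonsingular if $a\ge0$, $b\ge0$ and $a+b>0$.

*Proof:* If $w\in N$, then $w_x\in Y$, $w_\mu^j=0$ for $j\notin J^*$, and $Hw_x+g'(x^*)^Tw_\mu+h'(x^*)^Tw_\lambda=0$. Hence

$$\langle w'_x,Hw_x\rangle=\langle a(w),b(w')\rangle\qquad\forall w,w'\in N.$$

By Assumption 1, the left side is positive when $w'=w\ne0$. This gives (i) and (ii). In (iii), $\Lambda(a,b)\nu=0$ implies $\nu\circ M\nu\le0$, and therefore $\nu=0$. □

Call $w$ *regular* if $\Lambda(a(w),b(w))$ is nonsingular. For regular $w$, define $\pi(w)\in N$ by

$$\Lambda(a(w),b(w))\,a(\pi(w))=2q(w).$$

To first order, a Newton step sends $z^*+tw$ to $z^*+t\pi(w)/2$.

Call a unit vector $u$ *generic* if $u$ and $v=\pi(u)$ are regular and $q(v)$ has no zero component. A unit vector $u\in N$ with $a(u)>0$, $b(u)>0$ is generic, because $\pi(u)=u$. Such a vector is obtained by minimizing $\frac12\langle a,Ma\rangle-\sum\log a^j$. The nongeneric directions therefore lie in a proper algebraic subset of the sphere. Put

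$$\mathcal C(u,\delta)=\{z^*+tw\mid 0<t<\delta,\ \|w\|=1,\ \|w-u\|<\delta\}.$$

**Assumption 2:** Near $x^*$, the second derivatives of $f,g,h$ differ from their values at $x^*$ by at most $\phi(\|x-x^*\|)$, where $\phi$ is nondecreasing and $\int_0^1\phi(s)^2\,ds/s<\infty$. □

**Theorem 1:** Suppose that Assumption 2 holds. Let $u$ be generic, $v=\pi(u)$ and $\rho>0$. There is a $\delta>0$ with the following property. Let $z_0\in\mathcal C(u,\delta)$ and $t=\|z_0-z^*\|$. Suppose that $\|E_i\|\le\delta$ for all $i$ and that either

$$\sum_i\omega_i^2\le\delta^2,\qquad\text{where }\omega_i=\|E_i\Delta x_i\|/\|\Delta z_i\|,\tag{4a}$$

or

$$\sum_i\|E_{i+1}-E_i\|^2\le\delta^2.\tag{4b}$$

Then

(i) all the systems (2) are nonsingular, and $\|2^i(z_i-z^*)/t-v\|\le\rho$ for $i\ge1$;

(ii) $\|z_{i+1}-z^*\|/\|z_i-z^*\|\to1/2$;

(iii) under (4a), $2^i(z_i-z^*)$ converges to a vector in $N$.

*Proof:* Apply Theorem A1 of the Appendix to $R$ and $Q=(-\mu^jg^j)_{j\in W}$, with $2B(w,w')=a(w)\circ b(w')+a(w')\circ b(w)$ and with $\phi(s)$ replaced by a multiple of $\phi(s)+s$. By Lemma 1, the two definitions of regularity agree, as do those of $\pi$. □

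By compactness, a single $\delta$ serves for all directions outside a set of arbitrarily small measure. Conclusion (i) also applies to finitely many steps, since we may continue with $E_i=0$ under (4a), or with $E_i$ constant under (4b).

**Corollary 1:** Suppose that the second derivatives are Lipschitz continuous. Let $G_i$ be constant, or updated by the PSB formula, or, if $H$ is positive definite, by the BFGS or DFP formula. The updates use $\Delta x_i$ and

$$\hat y_i=\nabla_xL(z_{i+1})-\nabla_xL(x_i,\mu_{i+1},\lambda_{i+1}),$$

and are skipped if $\Delta x_i=0$. For every generic $u$ and $\rho>0$ there is a $\delta'>0$ such that (i) and (ii) of Theorem 1 hold whenever $z_0\in\mathcal C(u,\delta')$ and $\|G_0-H\|\le\delta'$.

*Proof:* Suppose that the steps before step $i$ satisfy the hypotheses of Theorem 1. Then $\|z_k-z^*\|=O(t2^{-k})$ for $k\le i$, so that $D_k=G_k-H=E_k+O(t2^{-k})$. If $G_k$ is constant and $\delta'$ is small, then $\|E_i\|\le\delta$ and (4b) holds up to step $i$.

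For the updates we use the bounded deterioration argument of [2]. For BFGS and DFP, change variables so that $H=I$, which affects only constants. Let $\hat\omega_k=\|D_k\Delta x_k\|/\|\Delta x_k\|$, and suppose first that $\hat y_k=H\Delta x_k$. In an orthonormal basis whose first vector is parallel to $\Delta x_k$, PSB and DFP erase the first row and column of $D_k$. If $\|D_k\|_F\le1/10$, BFGS does the same and also subtracts a rank one matrix of norm at most $2\hat\omega_k^2$. Using the true $\hat y_k$ changes the result by $O(t2^{-k})$. In all cases,

$$\|D_{k+1}\|_F^2\le\|D_k\|_F^2-\tfrac12\hat\omega_k^2+O(t2^{-k}).$$

Summation gives $\|E_i\|^2+\sum_{k<i}\omega_k^2=O(\delta')$, uniformly in $i$. Since $\omega_i\le\|E_i\|$, the hypotheses hold up to step $i$ when $\delta'$ is small. □

In some directions no summability is needed. Call a generic $u$ a *Perron direction* if $v=\pi(u)$ satisfies $q(v)>0$ and, with $S=\operatorname{diag}(\operatorname{sgn}a(v))$, at least one of $SMS$ and $SM^{-1}S$ has only positive entries.

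Replacing $(g^j,\mu^j)$ by $(-g^j,-\mu^j)$ for some $j\in W$ preserves Assumption 1 and the iteration. Doing so for the negative entries of $S$ replaces $M$ by $SMS$. Hence we may take $S=I$ whenever $q(v)>0$.

**Theorem 2:** Let $u$ be a Perron direction. There are $\delta,C>0$ such that, if $z_0\in\mathcal C(u,\delta)$ and $\|E_i\|\le\delta$ for all $i$, then all the systems (2) are nonsingular and $\|z_i-z^*\|\le C2^{-i}\|z_0-z^*\|$.

*Proof:* Take $S=I$ and let

$$\mathcal K_\rho=\{w\mid\|w\|=1,\ \|Aw\|\le\rho,\ a(w)\ge0,\ b(w)\ge0\}.$$

On $\mathcal K_0$ we have $b(w)>0$ if $M$ is entrywise positive, and $a(w)>0$ if $M^{-1}$ is. By compactness, for some $\rho_0>0$, both $\sum_jq^j(w)$ and all $a^j(w)+b^j(w)$ have a positive lower bound on $\mathcal K_{\rho_0}$. By Lemma 1(iii), Lemma A1 applies to this set.

Fix a small $\rho\le\rho_0$. Write $s=\|z-z^*\|>0$, and consider the conditions

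$$\|A(z-z^*)\|\le\rho s,\qquad\mu^j\ge0,\qquad-g^j(x)\ge s^{3/2}\quad(j\in W).\tag{5}$$

By (A.4), they hold at $z_1$ when $\delta$ is small. We show that, for small $s$ and $\delta$, they pass from an iterate $z$ to its successor $z^+$.

Put $w=(z-z^*)/s$ and $\tilde b=-g_W(x)/s=b(w)+O(s)$. Then $w\in\mathcal K_\rho$. In the notation of Lemma A1, $Aw^+=o(1)$ and $y=O(\rho)+o(1)$ as $\delta,s\to0$. From (3),

$$\eta\circ a(w)=a(y),\qquad\eta\circ\tilde b=-b(y)+O(s).$$

Adding these equations gives $\eta=O(\|y\|+s)$. We may therefore assume that $\|y\|\le0.1$, $|\eta^j|\le0.1$ and $\|Aw^+\|\le0.9\rho$. Then $0.45s\le s^+\le0.55s$, and the first two conditions in (5) persist. So does the third, because

$$-g^j(x^+)\ge0.45s^{3/2}-O(s^2)\ge(0.55s)^{3/2}.$$

Finally, $V(z)=-\sum_{j\in W}\mu^jg^j(x)$ lies between two positive multiples of $s^2$, and (3) gives $V(z^+)\le\frac14V(z)(1+O(s))$. Since $s$ decreases geometrically, the stated bound follows. □

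When $d=1$, every generic direction is a Perron direction. When $d\ge2$ and $M$ has no zero entries, an open set of generic directions are not: take $u\in N$ with $a^1(u)$ small and opposite in sign to $b^1(u)$.

There may be no Perron directions at all. Let $d=4$, and let $M$ have unit diagonal and off-diagonal entries equal to a small $c>0$, except that $M_{12}=M_{21}=-c$. The products $M_{12}M_{23}M_{31}$ and $(M^{-1})_{13}(M^{-1})_{34}(M^{-1})_{41}$ are negative, and no change of signs alters them. This $M$ arises in the problem $\min\{\frac12\langle x,M^{-1}x\rangle\mid x\ge0\}$.

## 3. Destabilization of the Local Method

We now show that, under the following restriction, square summability cannot be relaxed outside the Perron directions.

**Assumption 3:** The second derivatives of $f,g,h$ are Lipschitz continuous near $x^*$, and no entry of $M$ or $M^{-1}$ is zero. □

**Theorem 3:** Suppose that Assumption 3 holds and that $u$ is generic but not a Perron direction. There is a $\delta>0$ with the following property. Let $z_0\in\mathcal C(u,\delta)$, and let $\varepsilon_i>0$ satisfy

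$$\varepsilon_{i+1}/\varepsilon_i\to1,\qquad\sum_i\varepsilon_i^2=\infty.\tag{6}$$

Then, given any ball, there are an $I$ and symmetric $E_0,\dots,E_I$ with $\|E_i\|<\varepsilon_i$ such that the systems (2) are nonsingular for $i\le I$ and $z_{I+1}$ lies outside that ball.

The errors depend on $z_0$. By continuity, the conclusion holds for an open set of choices of $E_0,\dots,E_I$.

We may assume that $\varepsilon_i\le1$. By (6), $2^{-i}=o(\varepsilon_i^2)$. Call a symmetric $E_i$ *admissible* if $\|E_i\|<\varepsilon_i$ and (2) is nonsingular. Let $r(\Delta z)$ be the left side of (2a) with zero error. We first determine which steps admissible errors can produce.

**Lemma 2:** Let $z_i$ be sufficiently near $z^*$, with $g^j(x_i)\ne0$ for $j\in W$. If $\Delta z$ solves (2b), (2c) and $\|r(\Delta z)\|<\varepsilon_i\|\Delta x\|$, then admissible errors produce steps arbitrarily close to $\Delta z$.

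*Proof:* A suitable multiple $E^0$ of a symmetric orthogonal matrix satisfies $E^0\Delta x=-r(\Delta z)$ and $\|E^0\|<\varepsilon_i$. It remains to secure nonsingularity.

Let $E^1$ be a large multiple of the identity. Eliminating the $\Delta\mu^j$ with $g^j(x_i)\ne0$ from (2) leaves a saddle point system with a positive definite block and independent constraint gradients. Thus (2) is nonsingular for $E^1$. Let $\Delta z^1$ be its solution.

We claim that $\Delta x^1\ne0$. Otherwise $z_i+\Delta z^1$ solves the Kuhn-Tucker equations, since these are affine in the multipliers. Its multipliers $\mu^j$ vanish outside $J^*\setminus W$, and it is near $z^*$ by Assumption 1(i). By Lemma 1(i) and the inverse function theorem, it equals $z^*$. This contradicts $g^j(x_i)\ne0$ for $j\in W$.

Put $\Delta z^t=(1-t)\Delta z+t\Delta z^1$. Let $E^t$ be the Frobenius projection of $(1-t)E^0+tE^1$ on the symmetric matrices satisfying $E\Delta x^t=-r(\Delta z^t)$. It is given by the PSB formula, so it is rational in $t$, and it takes the values $E^0,E^1$ at $t=0,1$. The corresponding determinant of (2) is rational in $t$ and nonzero at $t=1$. Hence $E^t$ is admissible for small $t>0$, and it produces the step $\Delta z^t$. □

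Introduce the scaled quantities

$$w_i=2^i(z_i-z^*),\qquad a_i=a(w_i),\qquad b_i=-2^ig_W(x_i).$$

Split $A=(A_1,A_2)$, where $A_1$ consists of the rows coming from $\nabla_xL$. By Assumption 1(i), $T=(A_2,a,b)$ is onto. Hence $(a,b)$ has a linear right inverse $\iota:\mathbb R^{2d}\to\ker A_2$, which we choose so that $\iota(a,Ma)\in N$ for all $a$. Then

$$A_1\iota(a,b)=O(\|b-Ma\|).\tag{7}$$

**Lemma 3:** For each $K$ there is a $c>0$ such that the following holds for all large $i$. Suppose that $\|w_i\|\le K$ and that $a_i,b_i$ have no zero components.

(i) Let $\|\eta\|_\infty\le2$, $a'=(1+\eta)\circ a_i$ and $b'=(1-\eta)\circ b_i$. If $\|b'-Ma'\|\le c\varepsilon_i$ and $\|(1+\eta)\circ b_i\|\ge1/K$, then some admissible error gives

$$w_{i+1}=\iota(a',b')+O(2^{-i}),\qquad(a_{i+1},b_{i+1})=(a',b')+O(2^{-i}).$$

(ii) If $\|(M+\operatorname{diag}(b_i/a_i))\nu\|\le c\varepsilon_i$ for some unit vector $\nu$, then admissible errors produce arbitrarily long steps.

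The constants in (i) depend only on $K$ and the problem.

*Proof:* (i) Consider (2b), (2c) for $j\notin W$, and (3) for $j\in W$. Up to signs of rows, this is a linear system for $\Delta z$ with matrix $T_i=T+O(2^{-i})$. The vector $2^{-i-1}\iota(a',b')-(z_i-z^*)$ satisfies it up to $O(4^{-i})$. Since $T$ is onto, a correction of size $O(4^{-i})$ gives an exact solution.

By (7), this solution has $r(\Delta z)=O(2^{-i}(c\varepsilon_i+2^{-i}))$. By (3), $\|\Delta x\|$ is at least a constant multiple of $2^{-i}/K$. Lemma 2 applies when $c$ is small.

(ii) Let $\nu'=-b_i\circ\nu/a_i=M\nu+O(c\varepsilon_i)$. There is a vector $k=\iota(\nu,\nu')+O(2^{-i})$ with $T_ik=(0,\nu,\nu')$. It solves the homogeneous forms of (2b) and (2c). By (7), the linear part of $r$ at $k$ is $O(c\varepsilon_i+2^{-i})$. On the other hand, $\|k_x\|$ is bounded away from zero, because $\|\nu'\|$ is. Add a large multiple of $k$ to any solution of (2b), (2c), and apply Lemma 2. □

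The next lemma is the only place where the condition on zero entries is needed. Its proof uses the weighted centers familiar from interior point methods [9].

**Lemma 4:** Suppose that $M$ and $M^{-1}$ have no zero entries and that neither is entrywise positive. Then there are an index $j$ and a vector $a^*$ such that $a^*$ and $Ma^*$ both have $j$-th component zero and all other components positive.

*Proof:* For $p\ge0$, the conditions $a\ge0$, $Ma\ge0$, $a\circ Ma=p$ characterize the unique minimizer $\hat a(p)$ of

$$\tfrac12\langle a,Ma\rangle-\sum_{p^k>0}p^k\log a^k$$

over $a\ge0$. Since $\langle\hat a,M\hat a\rangle=\sum p^k$, the map $\hat a$ is locally bounded. By uniqueness, it is continuous.

Suppose that the lemma is false. For each $j$, the function $\hat a^j-(M\hat a)^j$ then has no zero on the connected set $\{p^j=0,\ p^k>0\ \forall k\ne j\}$. On the closure of this set, therefore, either $\hat a^j\equiv0$ or $(M\hat a)^j\equiv0$. Call $j$ of type 1 or type 2 accordingly.

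If all indices are of type 1, each $\hat a(e_k)$ is a positive multiple of the coordinate vector $e_k$. Then $M$ is entrywise nonnegative, hence positive. If all are of type 2, the same holds for $M^{-1}$. So both types occur.

Let $j$ be of type 1 and $k$ of type 2. Then $\hat a(e_k)$ vanishes at all indices of type 1, and $M\hat a(e_j)$ at all indices of type 2. Thus

$$0=\langle\hat a(e_k),M\hat a(e_j)\rangle=\langle M\hat a(e_k),\hat a(e_j)\rangle\ge(M\hat a(e_k))^k\,\hat a(e_j)^k.$$

It follows that $\hat a(e_j)^k=0$ for every $k$ of type 2, so that $\hat a(e_j)$ is a positive multiple of $e_j$. But then $M_{kj}=0$, a contradiction. □

*Proof of Theorem 3:* In Theorem 1, choose $\rho$ so small that all vectors within $\rho$ of $\pi(u)$ are regular and have the same signs of $a$ and $b$ as $\pi(u)$. Take the corresponding $\delta$. With zero errors, $w_i$ converges to a regular $\bar w\in N$ with these signs. By (A.3), $Aw_i=O(2^{-i})$, and hence $b_i=Ma_i+O(2^{-i})$. Put $\bar a=a(\bar w)$ and $\bar p=q(\bar w)$.

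We use zero errors before a large index $i_0$, and then steer $a_i\circ Ma_i$ toward a target $p^*$. Constants below may depend on $z_0$, but not on $i$, $i_0$ or the small parameter $\theta$ of Step 2. We write $\asymp$ for equality up to bounded positive factors.

*Step 1: A tube leading to the target.* There are two cases.

*Case A:* $\bar p$ has a negative component. Choose $p^*$ with $0<p^*/\bar p<1$ and $\sum p^{*k}<0$.

*Case B:* $\bar p>0$. Change signs so that $\bar a>0$. Since $u$ is not a Perron direction, Lemma 4 supplies $j$ and $a^*$. Scale $a^*$ so that $p^*=a^*\circ Ma^*<\bar p$.

In both cases $d\ge2$. Let $\sigma=\bar p-p^*$. Say that $a$ is *at level* $\tau\in(0,1]$ if it has the signs of $\bar a$ and, with $b=Ma$,

$$p=a\circ b=p^*+\sigma\circ(\tau\mathbf 1+\xi),\qquad\|\xi\|_\infty\le\tau/4.\tag{8}$$

Let $\kappa(a)$ be the smallest singular value of $\Lambda(a,Ma)$. We claim that, uniformly over all levels,

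$$\|a\|\asymp1,\qquad|a^k|\asymp|b^k|,\qquad\kappa(a)=O(|a^k|)\quad\forall k,\qquad\kappa(a)^2=O(\tau).\tag{9}$$

Since $\langle a,Ma\rangle=\sum p^k$, the vectors $a$ and $b$ are bounded. If $p^{*k}\ne0$, then $|p^k|\ge|p^{*k}|$ gives $|a^k|\asymp|b^k|\asymp1$. In Case A this covers all $k$. Moreover, $\sum p^k>0$ bounds $\tau$ away from zero in this case, and (9) follows.

In Case B, let $D$ be diagonal, with $D_{jj}=0$ and $D_{kk}=b^k/a^{*k}$ for $k\ne j$. From (8), $(M+D)(a-a^*)=b^je_j+O(\tau)$. Hence

$$a^j=[(M+D)^{-1}]_{jj}\,b^j+O(\tau),\qquad a^jb^j\asymp\tau.$$

Since $D$ is bounded and nonnegative, the coefficient of $b^j$ is $\asymp1$. Therefore $a^j\asymp b^j\asymp\sqrt\tau$. The norm of row $j$ of $\Lambda$ is an upper bound for $\kappa(a)$, and the factorization $\Lambda=\operatorname{diag}(a)(M+\operatorname{diag}(b/a))$ gives a lower bound. Together they yield

$$\kappa(a)\asymp a^j\asymp b^j\asymp\sqrt\tau\qquad\text{in Case B}.\tag{10}$$

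This proves (9).

*Step 2: Moving along the tube.* Fix a small $\theta>0$, and then a large $i_0$. At the indices $i=i_0,i_0+2,\dots$ we maintain the conditions

$$a_i\text{ is at some level }\tau_i,\qquad b_i=Ma_i+O(2^{-i}),\qquad\kappa(a_i)\ge\theta\varepsilon_i/4.\tag{11}$$

They hold at $i_0$ with $\tau_{i_0}=1$. Every pair to which we apply Lemma 3 will be within $O(\theta)$ of some $(a,Ma)$ satisfying (8). By (9) and the formula for $w_{i+1}$ in Lemma 3, a single $K$, independent of $\theta$, serves throughout.

Suppose that $\kappa=\kappa(a_i)\ge\theta\varepsilon_i$. Use the notation of (8) for $a=a_i$, and put

$$\alpha=\theta^2\varepsilon_i\le\theta\kappa,\qquad\zeta=\sigma\circ(\mathbf 1+2\xi/\tau),\qquad\eta=\alpha\sqrt{\zeta/(2p)}.$$

The root is real, because $\zeta$ and $p$ have the same signs. Since $i_0$ is large, $2^{-i}\le\theta\alpha^2$. By (9), $\eta\circ a$ and $\eta\circ b$ are $O(\alpha)$, and $\eta=O(\theta)$. Lemma 3(i) therefore gives

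$$(a_{i+1},b_{i+1})=((1+\eta)\circ a,\ (1-\eta)\circ b)+O(2^{-i}).$$

The matrix $\Lambda'=\Lambda(a_{i+1},b_{i+1})$ equals $\Lambda(a,b)+O(\alpha)$, so $\|\Lambda'^{-1}\|\le2/\kappa$. Define $\nu$ by

$$\Lambda'(a+\nu)=2a_{i+1}\circ b_{i+1}.\tag{12}$$

We have $\Lambda'a=2p+O(2^{-i})$, and the right side of (12) is $2p-\alpha^2\zeta+O(2^{-i})$. Hence

$$\Lambda'\nu=-\alpha^2\zeta+O(2^{-i}),\qquad\nu=O(\alpha^2/\kappa)=O(\theta\alpha).$$

Equation (12) says that

$$(a+\nu,\ M(a+\nu))=((1+\eta')\circ a_{i+1},\ (1-\eta')\circ b_{i+1})$$

for some $\eta'$, and $\eta'=O(\theta)$ by (9). A second application of Lemma 3(i) gives $(a_{i+2},b_{i+2})=(a+\nu,M(a+\nu))+O(2^{-i})$. This restores the second condition in (11), with a constant depending only on $K$ and the problem. Moreover,

$$a_{i+2}\circ Ma_{i+2}=p+\Lambda(a,b)\nu+\nu\circ M\nu+O(2^{-i})=p-\alpha^2\zeta+O(\theta\alpha^2).$$

The right side has the form (8), with

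$$\tau'=\tau-\alpha^2,\qquad\xi'=(1-2\alpha^2/\tau)\xi+O(\theta\alpha^2).$$

For small $\theta$, (9) gives $\alpha^2\le\tau/2$, and then

$$\|\xi'\|_\infty\le\tau/4-\alpha^2/2+O(\theta\alpha^2)\le\tau'/4.$$

Since $a_{i+2}-a=O(\theta^2\kappa)$, the signs are unchanged and $\kappa(a_{i+2})\ge\kappa/2\ge\theta\varepsilon_{i+2}/4$. Thus (11) holds at $i+2$.

Each double step lowers the level by $\theta^4\varepsilon_i^2$ and leaves it positive. By (6), these decrements have an infinite sum over $i=i_0,i_0+2,\dots$. We must therefore reach an index at which (11) holds and $\kappa(a_i)<\theta\varepsilon_i$.

*Step 3: The long step.* In Case A, the matrix

$$M+\operatorname{diag}(b_i/a_i)=\operatorname{diag}(a_i)^{-1}\Lambda(a_i,b_i)$$

now has a singular value $O(\theta\varepsilon_i)$, and Lemma 3(ii) applies.

In Case B, (10) gives $a_i^j\asymp b_i^j\asymp\theta\varepsilon_i$. Let $D'$ be $\operatorname{diag}(b_i/a_i)$ with its $j$-th entry replaced by zero. Put

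$$\nu=(M+D')^{-1}e_j,\qquad\beta=\nu^jb_i^j/a_i^j.$$

Then $\nu^j\asymp1$, $\beta\asymp1$, and $(M+D'-e_je_j^T/\nu^j)\nu=0$.

Apply Lemma 3(i) twice, first with $\eta=2e_j$ and then with $\eta=\frac{\beta-3}{\beta+3}e_j$. This is permitted, because the $j$-th components remain $\asymp\theta\varepsilon_i$ in absolute value and the other components change by $O(2^{-i})$.

Apart from the $O(2^{-i})$ errors, the two steps multiply $b^j/a^j$ by $-1/3$ and by $3/\beta$, which makes it $-1/\nu^j$. The errors change each ratio by $O(2^{-i}/(\theta\varepsilon_i))=o(\varepsilon_i)$. Hence

$$(M+\operatorname{diag}(b_{i+2}/a_{i+2}))\nu=o(\varepsilon_{i+2}),$$

and Lemma 3(ii) completes the proof. □

The errors can be built into the objective function. This shows that the exponent 2 in Assumption 2 cannot be increased, even for the exact Newton method.

**Corollary 2:** Suppose that Assumption 3 holds and $d\ge2$. There is a $C^2$ function $\psi$, vanishing at $x^*$ with its first two derivatives, such that

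$$\|\nabla^2\psi(x)\|=O\big(|\log\|x-x^*\||^{-1/2}\big)\quad\text{as }x\to x^*,\tag{13}$$

and the following holds for the objective $f+\psi$. For every generic non-Perron $u$ and every $\delta>0$, the cone $\mathcal C(u,\delta)$ contains a nonempty open set of points from which the exact Newton iterates leave the unit ball about $z^*$.

*Proof:* Carry out the preceding construction for one starting point, with $\varepsilon_i=(i+1)^{-1/2}$ and the closed unit ball. Let $\varrho_i=\|x_i-x^*\|$. We have $\varrho_0>0$, because a generic direction has $b(u)\ne0$. If $\rho$ and $\theta$ are small, consecutive $w_i$ are close and their $x$ parts are bounded away from zero. Hence $0.4\le\varrho_{i+1}/\varrho_i\le0.6$ for $1\le i<I$.

Fix a smooth $\chi$ which equals 1 near the origin and is supported in the ball of radius $1/10$. Set

$$\psi_0(x)=\tfrac12\sum_{i=i_0}^I\chi\Big(\frac{x-x_i}{\varrho_i}\Big)\langle x-x_i,E_i(x-x_i)\rangle.$$

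For large $i_0$, the supports are disjoint, and each contains only one of $x_0,\dots,x_I$. Thus $\nabla\psi_0(x_i)=0$ and $\nabla^2\psi_0(x_i)=E_i$ for $i\le I$. Newton's method for $f+\psi_0$ therefore reproduces the run.

On the $i$-th support, $\|\nabla^2\psi_0\|\le C\varepsilon_i$, where $C$ depends only on $\chi$. Also $\|x-x^*\|\ge4^{-i}$ there, if $i_0$ is large. This gives (13) with a constant independent of the run.

Repeat the construction for starting points $z^*+t_ku_k$, where $\{u_k\}$ is dense in the generic non-Perron directions. Let $t_k\to0$ so fast that the supports and the points $x_0,\dots,x_I$ of different runs lie in disjoint shells about $x^*$. The sum $\psi$ of the resulting functions is $C^2$ and satisfies (13). Each run leaves the unit ball, and by continuity so do the runs from nearby points. □

We have not determined the threshold in Case B when $M$ or $M^{-1}$ has zero entries.

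## APPENDIX

Theorem 1 rests on a result for general singular equations. Consider a square $C^1$ system $R(z)=0$, $Q(z)=0$, with a root at the origin, where $Q$ has $d\ge1$ components.

**Assumption A1:** The matrix $A=R'(0)$ is onto, and $\|R'(z)-A\|\le\phi(\|z\|)$ near the origin, where $\phi$ is nondecreasing, $\phi(s)\ge s$ and $\phi(0+)=0$. For a symmetric bilinear map $B$, with $q(z)=B(z,z)$,

$$Q(z)=q(z)+O(\|z\|^3),\qquad Q'(z)=2B(z,\cdot)+O(\|z\|^2).\tag{A.1}$$

□

The iteration is $z_{i+1}=z_i+\Delta z_i$, where

$$R(z_i)+(R'(z_i)+E_i)\Delta z_i=0,\qquad Q(z_i)+Q'(z_i)\Delta z_i=0.\tag{A.2}$$

Here $E_i$ is any matrix of the appropriate size, and $\omega_i=\|E_i\Delta z_i\|/\|\Delta z_i\|$. Call $w$ regular if $(A,B(w,\cdot))$ is invertible. For $w\in N=\ker A$, this is the 2-regularity used in [8]. For regular $w$, define $\pi(w)\in N$ by $B(w,\pi(w))=q(w)$. The use of a first step to enter a cone about a null direction goes back to [7].

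**Lemma A1:** Let $\mathcal K$ be a compact set of regular vectors. If $z=sw$ with $w\in\mathcal K$, and $s>0$ and $\|E\|$ are small, then (A.2) is nonsingular at $z$. Write the next iterate as $sw^+/2$, and put $y=w^+-w$. Then $w^+$ is bounded and, uniformly on $\mathcal K$, for some $C\ge1$,

$$Aw^+=E(w-y)+O(\phi(Cs)),\qquad B(w,y)=O(s),\tag{A.3}$$

$$w^+=\pi(w)+O(\|E\|+\phi(Cs)),\qquad y=O(\|Ay\|+s),\tag{A.4}$$

$$q(w^+)=q(w)+q(y)+O(s).\tag{A.5}$$

*Proof:* Divide the two equations in (A.2) by $s$ and $s^2$, respectively. The resulting system for $\Delta z/s$ has a bounded right side and the matrix $(A,2B(w,\cdot))+O(\|E\|+\phi(Cs))$. It therefore has a unique, bounded solution. Substituting $\Delta z/s=(y-w)/2$ gives (A.3). The uniform invertibility of $(A,B(w,\cdot))$ then gives (A.4). Finally, $q(w+y)=q(w)+2B(w,y)+q(y)$, which gives (A.5). □

**Theorem A1:** Suppose that Assumption A1 holds with $\int_0^1\phi(s)^2\,ds/s<\infty$. Let the unit vector $u$ and $v=\pi(u)$ be regular. For every $\rho>0$ there is a $\delta>0$ such that, if $z_0\in\mathcal C(u,\delta)$, $\|E_i\|\le\delta$ for all $i$, and (4a) or (4b) holds, then conclusions (i)-(iii) of Theorem 1 hold for (A.2), with $z^*=0$.

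*Proof:* The map $\Phi(w)=(Aw,q(w))$ has an invertible derivative at $v$. Decrease $\rho$ so that the closed ball $\mathcal B$ of radius $2\rho$ about $v$ consists of regular vectors and

$$\|w-w'\|=O(\|\Phi(w)-\Phi(w')\|)\qquad\forall w,w'\in\mathcal B.\tag{A.6}$$

We apply Lemma A1 on the union of $\mathcal B$ and a small closed ball about $u$. Put

$$s_i=2^{-i}t,\quad w_i=z_i/s_i,\quad y_i=w_{i+1}-w_i,\quad\phi_i=\phi(Cs_i),\quad\beta^2=\delta^2+\sum_i\phi_i^2.$$

Since $\sum\phi_i^2\le(\log2)^{-1}\int_0^{2Ct}\phi(s)^2\,ds/s$, we have $\beta\to0$ as $\delta\to0$. By (A.4), $w_1=v+O(\beta)$.

Suppose that $w_1,\dots,w_i$ are within $\rho$ of $v$. By (A.3), $Aw_k=O(\beta)$ for $1\le k\le i+1$. By (A.4), $y_i=O(\beta)$, so that $w_{i+1}\in\mathcal B$. We claim that, uniformly in $i$,

$$Y_i=\Big(\sum_{k=1}^i\|y_k\|^2\Big)^{1/2}=O(\beta).\tag{A.7}$$

Under (4a), note that $\|E_k(w_k-y_k)\|=\omega_k\|w_k-y_k\|$. Thus (A.3) and (A.4) give $y_k=O(\omega_k+\omega_{k-1}+\phi_{k-1})$ for $k\ge1$, which proves (A.7).

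Under (4b), subtract consecutive instances of (A.3) to obtain

$$Ay_k=(E_k-E_{k-1})(w_k-y_k)+E_{k-1}(2y_{k-1}-y_k)+O(\phi_{k-1}).$$

Since $y_0$ is bounded, (A.4) gives $Y_i=O(\beta+\delta Y_i)$. This proves (A.7) for small $\delta$.

Summing (A.5) now gives $q(w_{i+1})-q(w_1)=O(\beta^2+t)$. Hence $\Phi(w_{i+1})-\Phi(v)=O(\beta)$, and (A.6) yields $\|w_{i+1}-v\|\le\rho$ for small $\delta$. This proves (i) by induction.

By (A.7), $y_i\to0$. Since $0\notin\mathcal B$, (ii) follows. Finally, (A.5) and (A.7) show that $q(w_i)$ converges. Under (4a), we also have $Aw_i\to0$, and (A.6) gives (iii). □
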